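# Removing a Dominant Eigenvalue with a Self-Adaptive Forward-Backward Scheme: Complexity and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Kankam et al. proved weak convergence of a self-adaptive forward-backward scheme and applied it to extreme learning machines. We show that the unmodified scheme can beat the classical splitting methods by an unbounded factor, and we prove limits on this gain. Let the smooth term be quadratic, with one dominant eigenvalue $L$ and remaining spectrum in $[0,K]$, and let the other term be $M$-Lipschitz. Suppose that the initial error has norm $D$ and that a fixed fraction of it lies in the dominant eigenspace. For large $L$, and with the step size parameter suitably close to $1$, some iterate is $\varepsilon$-optimal within $O(1+KD^2/\varepsilon+M^2D^2/\varepsilon^2)$ iterations, independently of $L$. The last term is optimal among linear-span methods with proximal steps $O(1/L)$. For constant step sizes and initial errors with a dominant component, we find the best guaranteed linear rate on every finite-dimensional positive definite least squares problem. We also compute an exact almost-everywhere rate in a chaotic, over-relaxed regime in the plane.

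*2020 Mathematics Subject Classification.* 65K05, 90C25, 90C60.

*Key words and phrases.* forward-backward algorithm, projection and contraction method, self-adaptive step size, lower bound, extreme learning machine.

## 1. INTRODUCTION AND PRELIMINARIES

Many learning problems ask for the minimum of a smooth loss plus a regularizer. In a real Hilbert space $\mathbb H$, they take the form

$$\min_{e\in\mathbb H}\ \Phi(e):=F(e)+G(e), \tag{1.1}$$

where $F$ is convex with $L$-Lipschitz gradient and $G$ is proper, lower semicontinuous and convex. Splitting methods for (1.1) are built on the forward-backward point

$$d_n=\operatorname{prox}_{\eta_nG}(e_n-\eta_n\nabla F(e_n)),\qquad \operatorname{prox}_{\eta G}=(I+\eta\partial G)^{-1}. \tag{1.2}$$

In 2000, Tseng [17] corrected this point with a second gradient:

$$e_{n+1}=d_n-\eta_n(\nabla F(d_n)-\nabla F(e_n)). \tag{1.3}$$

In 2005, Combettes and Wajs [7] studied the update

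$$e_{n+1}=e_n+\lambda_n(d_n-e_n),\qquad 0<\lambda_n\le1,\quad \eta_n<2/L. \tag{1.4}$$

Recently, Kankam et al. [11] proposed the scheme reproduced below as Algorithm 2.1. It combines a self-adaptive step size, governed by a parameter $\mu\in(0,1)$, with a projection and contraction step whose length $\theta_n$ goes back to Solodov and Tseng [16]; see also He [9]. They proved weak convergence, and reported better results than (1.3) and (1.4) when training a sigmoid extreme learning machine (ELM) [10]. We ask how large such an advantage can be.

Cai, Gu and He [6] obtained an ergodic $O(1/n)$ rate for projection and contraction methods, and Yoon et al. [18] relate step lengths of this kind to Polyak's rule. The iteration bounds known to us grow with the Lipschitz constant. The main estimate of [11] contains the factor $(1-\mu)^2$, which suggests that $\mu$ should be kept away from $1$.

Sigmoid features, however, have a nonzero mean, and this produces one dominant Hessian eigenvalue [12]. We show that when $1-\mu$ has order $1/L$, the self-adaptive rule places $\eta_n$ so close to $1/L$ that this eigenvalue drops out of the complexity. Spectral gaps have been exploited deliberately, through cyclical step sizes for quadratics [8, 14], and a known dominant direction can be built into the proximal metric [5]. Algorithm 2.1 uses neither a schedule nor an eigenvector. To our knowledge, this behavior of projection and contraction methods is new.

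We need two known facts.

**Lemma 1.1.** [11, Lemma 2.2] *If $\nabla F$ is Lipschitz and $(\ell_n)$, $(\delta_n)$ are nonnegative and summable, then the step sizes of Algorithm 2.1 converge to a positive limit.*

**Lemma 1.2.** (See [1].) *Let $f$ be a real rational function of degree at least two that maps the open upper half-plane into itself and fixes $\mathrm i$. Then the map $\phi\mapsto\phi'$ of $\mathbb R/\pi\mathbb Z$ given by $\tan\phi'=f(\tan\phi)$ preserves Lebesgue measure and is ergodic.*

*Proof.* In the variable $\zeta=(1+\mathrm iz)/(1-\mathrm iz)$, which equals $\exp(2\mathrm i\phi)$ at $z=\tan\phi$, the function $f$ becomes a finite Blaschke product $T$ with $T(0)=0$. For $j\ge1$, the function $T(\zeta)^j$ has mean zero on the circle, which gives invariance. By the Schwarz lemma, the iterates $T^{\circ n}$ tend to $0$ locally uniformly in the disc. Hence every Fourier coefficient of $(T^{\circ n})^j$ tends to $0$, and $T$ is mixing. □

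**Highlights of the present work:**

- For a quadratic $F$ with one sufficiently large dominant eigenvalue, a Lipschitz $G$, and an initial error with a fixed dominant fraction, suitable parameters give an iteration bound free of $L$ (Theorem 2.3). For strongly convex least squares and relaxation $\sigma<1$, they give a linear rate free of $L$ (Theorem 2.5).
- For constant step sizes and initial errors with a dominant component, we determine the optimal rate on each finite-dimensional positive definite least squares problem (Theorem 2.7).
- For the constant step size $\mu/L$ in the plane, over-relaxation destroys the gain in the linear rate for almost every starting point (Theorem 2.8).
- On a family of sigmoid ELMs with small input weights and a prescribed starting point, the scheme needs $O(1)$ iterations for a fixed accuracy. With their usual step sizes, (1.3) and (1.4) need $\Omega(L)$, and FISTA [4] needs $\Omega(\sqrt L)$ (Theorem 3.2).

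Section 2 contains the complexity bounds and the lower bounds for least squares. Section 3 gives a nonsmooth lower bound and the ELM example. Section 4 concludes.

## 2. MAIN THEOREMS

We first recall the method.

**Algorithm 2.1.** [11]

**Initialization:** Choose $\mu\in(0,1)$, $\sigma\in(0,2)$, $\eta_1>0$, $e_1\in\mathbb H$ and nonnegative sequences $(\ell_n)$, $(\delta_n)$. Put $\omega_n=\mu(1+\ell_n)$.

**Step 1.** Find $d_n$ from (1.2) and set

$$\eta_{n+1}=\min\left\{\frac{\omega_n\|e_n-d_n\|}{\|\nabla F(e_n)-\nabla F(d_n)\|},\ (1+\ell_n)\eta_n+\delta_n\right\}, \tag{2.1}$$

omitting the first entry if its denominator vanishes.

**Step 2.** With $\mathrm E_n=e_n-d_n-\eta_n(\nabla F(e_n)-\nabla F(d_n))$, set

$$e_{n+1}=e_n-\sigma\theta_n\mathrm E_n,\qquad \theta_n=\frac{(1-\omega_n)\|e_n-d_n\|^2}{\|\mathrm E_n\|^2}.$$

Throughout, $e_*$ is a minimizer of $\Phi$, $\Phi_*=\Phi(e_*)$ and $x_n=e_n-e_*$. The upper bounds use the following assumptions.

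**(A1)** $F$ is quadratic with a bounded positive semidefinite Hessian $A$. The orthogonal projection $P$ onto $\ker(A-LI)$ satisfies $\|A(I-P)\|\le K<L$.

**(A2)** $G:\mathbb H\to\mathbb R$ is convex and $M$-Lipschitz.

**(A3)** $\|x_1\|\le D$ and $\|Px_1\|\ge\alpha D$, where $D>0$ and $0<\alpha\le1$.

For $a>0$, we consider the parameters

$$\mu=1-\frac aL,\qquad \eta_1\ge\frac2L,\qquad \ell_n=0,\qquad \delta_n\ge0. \tag{2.2}$$

Put $w_n=(e_n-d_n)/\eta_n$ and $Q_n=I-\eta_nA$. We have $w_n-\nabla F(e_n)\in\partial G(d_n)$ and $-\nabla F(e_*)\in\partial G(e_*)$. The difference $\xi_n$ of these two subgradients satisfies

$$w_n=Ax_n+\xi_n,\qquad \|\xi_n\|\le2M,\qquad \langle\xi_n,d_n-e_*\rangle\ge0. \tag{2.3}$$

Moreover, $g_n:=\mathrm E_n/\eta_n=Q_nw_n$ belongs to $\partial\Phi(d_n)$. Under (2.2), Step 2 reads

$$x_{n+1}=x_n-h_ng_n,\qquad h_n\|g_n\|^2=\frac{\sigma a\eta_n}{L}\|w_n\|^2. \tag{2.4}$$

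Finally, let $B_n=Q_nA$. On the range of $P$, this operator is multiplication by

$$a_n=L(1-\eta_nL).$$

We call an index $n$ *regular* if $\|x_n\|\le2D$ and $\|Px_n\|\ge\alpha D/2$. The next lemma shows that after a regular index, the rule (2.1) makes this eigenvalue comparable to $a$.

**Lemma 2.2.** *Assume (A1)–(A3) and (2.2), and let $c\in(0,1)$. There is $L_0\ge2\max\{a,K\}$, depending only on $a,c,\alpha,K,M,D$, such that the following statements hold for $L\ge L_0$.*

*(i) If $n$ is regular, then*

$$\mu\|Pw_n\|^2\ge\tfrac15L^2\alpha^2D^2,\qquad \|Pw_n\|\le\tfrac43L\|Px_n\|,\qquad ca\le a_{n+1}\le a.$$

*(ii) $\|x_2\|\le\frac54D$ and $\|Px_2\|\ge\frac34\alpha D$.*

*Proof.* The constants in $O(\cdot)$ depend only on the listed quantities. Let $n$ be regular. By (2.3),

$$\|Pw_n\|=L\|Px_n\|\,(1+O(L^{-1})),\qquad \|(I-P)w_n\|\le2KD+2M.$$

This gives the first two inequalities of (i) for large $L$. By orthogonality, it also gives

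$$\|w_n\|=\|Pw_n\|\,(1+O(L^{-2})).$$

The first entry in (2.1) is $\mu\|w_n\|/\|Aw_n\|$, which is at least $\mu/L$ at every index. Hence all step sizes are at least $\mu/L$, and $a_{n+1}\le a$. Since $\|Aw_n\|\ge L\|Pw_n\|$, we also have $\eta_{n+1}L\le\mu+O(L^{-2})$. Thus $a_{n+1}\ge a-O(L^{-1})$, which completes (i).

The index $1$ is regular, and $\|g_1\|\ge(\eta_1L-1)\|Pw_1\|\ge\frac12\eta_1L\|Pw_1\|$. By (2.4),

$$\|x_2-x_1\|\le\frac{4a\|w_1\|^2}{L^2\|Pw_1\|}=O(L^{-1}).$$

This is at most $\alpha D/4$ for large $L$, which proves (ii). □

**Theorem 2.3.** *Assume (A1)–(A3). Let $\sigma\in(0,2)$ and $\varepsilon>0$, and use (2.2) with $a=(2-\sigma)\varepsilon/(16D^2)$. There is $L_0=L_0(\sigma,\varepsilon,\alpha,K,M,D)$ such that, for $L\ge L_0$, Algorithm 2.1 attains $\Phi(d_n)-\Phi_*\le\varepsilon$ for some*

$$n\le\frac{2560}{\sigma(2-\sigma)^2\alpha^2}\left(1+\frac{KD^2}{\varepsilon}+\frac{M^2D^2}{\varepsilon^2}\right). \tag{2.5}$$

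*Proof.* Apply Lemma 2.2 with $c=(2+\sigma)/4$, and note that $\sigma/c\le1+\sigma/2$. The indices $1$ and $2$ are regular.

Suppose that $1,\dots,n$ are regular, where $n\ge2$. Then $(ca/L)I\preceq Q_n\preceq I$ and $w_n\ne0$, so step $n$ is defined. Since $x_n=\eta_nw_n+d_n-e_*$ and $g_n\in\partial\Phi(d_n)$,

$$\langle g_n,x_n\rangle\ge\eta_n\langle Q_nw_n,w_n\rangle+\Phi(d_n)-\Phi_*. \tag{2.6}$$

From (2.4) and (2.6), we obtain

$$h_n\|g_n\|^2\le\frac\sigma c\,\eta_n\langle Q_nw_n,w_n\rangle\le\Big(1+\frac\sigma2\Big)\langle g_n,x_n\rangle. \tag{2.7}$$

Therefore $\|x_{n+1}\|^2\le\|x_n\|^2-(1-\sigma/2)h_n\langle g_n,x_n\rangle$. The same holds at the indices $2,\dots,n-1$, and so

$$\|x_{n+1}\|\le\|x_2\|,\qquad \sum_{j=2}^nh_j\langle g_j,x_j\rangle\le\frac{4D^2}{2-\sigma}. \tag{2.8}$$

Next, we show that $H_n=\sum_{j=2}^nh_j$ must grow. By (2.4) and Lemma 2.2(i),

$$h_n\|g_n\|^2\ge\frac{\sigma a\mu}{L^2}\|Pw_n\|^2\ge\frac{\sigma a\alpha^2D^2}{5}. \tag{2.9}$$

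We have $g_n=B_nx_n+Q_n\xi_n$ and $Q_nx_n=d_n-e_*+\eta_n\xi_n$. Hence (2.3) gives $\langle g_n,x_n\rangle\ge\langle B_nx_n,x_n\rangle$. As $0\preceq B_n\preceq(K+a)I$, it follows that

$$\|g_n\|^2\le2\|B_nx_n\|^2+8M^2\le2(K+a)\langle g_n,x_n\rangle+8M^2. \tag{2.10}$$

Suppose in addition that $H_n\le1/(4a)$. Summing (2.9) and using (2.8) and (2.10), we find

$$(n-1)\frac{\sigma a\alpha^2D^2}{5}\le\frac{8(K+a)D^2}{2-\sigma}+\frac{2M^2}{a}. \tag{2.11}$$

For $2\le j\le n$, Lemma 2.2(i) gives $\|Pg_j\|=(a_j/L)\|Pw_j\|\le\frac43a\|Px_j\|$. Consequently,

$$\|Px_{n+1}\|\ge\|Px_2\|\prod_{j=2}^n\Big(1-\frac43ah_j\Big)\ge\frac34\alpha D\Big(1-\frac43aH_n\Big)\ge\frac{\alpha D}2.$$

Together with (2.8), this shows that $n+1$ is regular.

Thus regularity persists while $H_n\le1/(4a)$, and (2.11) limits how long this can last. There is therefore a first $N\ge2$ with $H_N>1/(4a)$, and the indices $1,\dots,N$ are regular. By (2.6) and (2.8),

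$$\min_{2\le j\le N}\big(\Phi(d_j)-\Phi_*\big)\le\frac{4D^2}{(2-\sigma)H_N}\le\frac{16aD^2}{2-\sigma}=\varepsilon.$$

If $N>2$, we apply (2.11) with $n=N-1$. In all cases,

$$N\le2+\frac1{\sigma\alpha^2}\left(\frac{40}{2-\sigma}+\frac{640KD^2}{(2-\sigma)^2\varepsilon}+\frac{2560M^2D^2}{(2-\sigma)^2\varepsilon^2}\right),$$

which implies (2.5). □

**Remark 2.4.** Misjudging $L$ by a constant factor in the choice of $\mu$ amounts to changing $\varepsilon$ by that factor. The much finer accuracy needed in $\eta_n$ is supplied by (2.1).

For $n\ge2$, the formula for $\theta_n$ entered only through (2.7) and (2.9). He's step length $\langle e_n-d_n,\mathrm E_n\rangle/\|\mathrm E_n\|^2$ from [9] satisfies (2.7), and it satisfies (2.9) up to the factor $c\ge1/2$. If it is used for $n\ge2$, the theorem therefore holds with twice the bound.

Next, we show that for least squares and $\sigma<1$ the effect lasts for the whole run.

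**Theorem 2.5.** *Assume (A1) and (A3), with $G=0$ and $A\succeq mI$, where $0<m\le K$. Let $\sigma\in(0,1)$, $0<a\le m/4$, $\mu=1-a/L$ and $\ell_n=\delta_n=0$. Let either $\eta_1\ge2/L$ or $\eta_1=\mu/L$. There are $L_0=L_0(\sigma,a,\alpha,K,D)$ and a constant $C_\sigma$, depending only on $\sigma$, such that for $L\ge L_0$ and every $\varepsilon\in(0,1)$,*

$$\|x_n\|\le\varepsilon D\qquad\text{whenever}\qquad n\ge C_\sigma\frac Ka\Big(\frac1{\alpha^2}+\log\frac1\varepsilon\Big).$$

*Proof.* We treat $\eta_1\ge2/L$. If $\eta_1=\mu/L$, then $a_n=a$ for all $n$, and the same argument starts at $n=1$.

Apply Lemma 2.2 with $c=\sqrt\sigma$, and enlarge $L_0$ so that $4aK\le(1-c)L_0^2$. The step sizes do not increase, so $ca\le a_n\le a$ and $\frac12\le\eta_nL\le1$ for all $n\ge2$. On $\ker P$ we have

$$2aI\preceq\tfrac12A\preceq B_n\preceq KI. \tag{2.12}$$

Put $u_n=h_na_n$. Since $\|g_n\|\ge(a_n/L)\|w_n\|$, equation (2.4) gives $u_n\le\sigma a/a_n\le c$. Hence $Px_{n+1}=(1-u_n)Px_n$ never vanishes. Define

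$$z_n=\frac{(I-P)x_n}{\|Px_n\|},\qquad \tilde h_n=\frac{h_n}{1-u_n},\qquad \beta_n=\langle B_nz_n,z_n\rangle.$$

Then $z_{n+1}=z_n-\tilde h_n(B_n-a_nI)z_n$, and (2.12) yields

$$\|z_{n+1}\|^2\le\|z_n\|^2-\tilde h_n\beta_n+\tilde h_n^2\|B_nz_n\|^2. \tag{2.13}$$

Dividing the second identity in (2.4) by $\|Px_n\|^2$, we get

$$u_na_n+h_n\|B_nz_n\|^2=\sigma a\eta_nL\Big(1+\frac{\|Az_n\|^2}{L^2}\Big).$$

By (2.12), $\|Az_n\|^2\le2K\beta_n$ and $\|B_nz_n\|^2\le K\beta_n$. The last identity therefore gives both

$$\tilde h_n\|B_nz_n\|^2\le\frac a{1-c}+\frac{\beta_n}2\qquad\text{and}\qquad \tilde h_n\beta_n\ge\frac{h_n\|B_nz_n\|^2}K\ge\frac{\sigma a}{2K}-u_n.$$

Also, $a\tilde h_n\le u_n/(c(1-c))$. Substitution in (2.13) shows that

$$\|z_{n+1}\|^2\le\|z_n\|^2-\frac{\sigma a}{4K}+Cu_n,\qquad C=\frac12+\frac1{c(1-c)^2}.$$

Let $S_n=\sum_{j=2}^{n-1}u_j$. Lemma 2.2(ii) gives $\|z_2\|^2\le3/\alpha^2$, so summation yields

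$$CS_n\ge(n-2)\frac{\sigma a}{4K}-\frac3{\alpha^2},\qquad \|z_n\|^2\le\|z_2\|^2+CS_n.$$

Finally, $\|Px_n\|\le\exp(-S_n)\|Px_2\|$, and hence

$$\|x_n\|^2=\|Px_n\|^2(1+\|z_n\|^2)\le\|x_2\|^2(1+CS_n)\exp(-2S_n)\le2CD^2\exp(-S_n).$$

The lower bound for $S_n$ completes the proof. □

We now turn to lower bounds. The first one covers all parameters admitted in [11]. Unless a component is annihilated exactly, a linear rate free of $L$ requires $1-\mu=O(m/L)$.

**Proposition 2.6.** *Let $G=0$, and let $F$ be a convex quadratic whose Hessian $A$ has eigenvectors $v_m,v_L$ for eigenvalues $0<m<L=\|A\|$. Consider an infinite run of Algorithm 2.1 with summable $(\ell_n)$ and $(\delta_n)$. If $\langle x_n,v_m\rangle$ and $\langle x_n,v_L\rangle$ never vanish, then*

$$\liminf_{n\to\infty}\|x_n\|^{1/n}\ge1-\frac{\sigma m}{(1-\mu)L}.$$

*Proof.* We may assume that the right side is positive. By Lemma 1.1, $\eta_n\to\eta>0$. Then (2.1) gives $\|\mathrm E_n\|\ge(1-\mu-o(1))\|e_n-d_n\|$, so $0<\theta_n\le(1+o(1))/(1-\mu)$ for large $n$.

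Step $n$ multiplies the component belonging to an eigenvalue $\lambda$ by $1-\sigma\theta_n\eta_n\lambda(1-\eta_n\lambda)$. If $\eta L>1$, the factor for $\lambda=L$ eventually exceeds $1$. Otherwise, the factor for $\lambda=m$ is at least $1-\sigma m/((1-\mu)L)-o(1)$. □

For constant step sizes we can give an exact answer. Let $G=0$, and let $A$ be a positive definite matrix with extreme eigenvalues $m<L$. As before, $P$ projects onto $\ker(A-LI)$. For $0<\eta<1/L$ and $\tau>0$, consider

$$x_{n+1}=x_n-\gamma_n\,\eta A(I-\eta A)x_n,\qquad \gamma_n=\frac{\tau\|Ax_n\|^2}{\|(I-\eta A)Ax_n\|^2}, \tag{2.14}$$

where a sequence that reaches $0$ stays there. If $\ell_n=\delta_n=0$ and $\eta_1=\eta\le\mu/L$, then Algorithm 2.1 is (2.14) with $\tau=\sigma(1-\mu)$. Define

$$\rho(\eta,\tau)=\sup_{Px_1\ne0}\ \limsup_{n\to\infty}\|x_n\|^{1/n},\qquad \nu=\max_{\lambda\in\operatorname{sp}(A)}\frac{\lambda(L+m-\lambda)}{Lm}.$$

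**Theorem 2.7.** *For all $0<\eta<1/L$ and $\tau>0$,*

$$\rho(\eta,\tau)\ge\frac{\nu-1}{\nu+1}.$$

*The right side is the infimum of $\rho(\mu/L,\sigma(1-\mu))$ over $\mu\in(0,1)$ and $\sigma\in(0,2)$.*

*Proof.* Put $b(\lambda)=\eta\lambda(1-\eta\lambda)$ and $\gamma(\lambda)=\tau/(1-\eta\lambda)^2$. The function $\gamma$ is increasing on $[m,L]$. Step $n$ multiplies the $\lambda$-component of $x_n$ by $1-\gamma_nb(\lambda)$. The number $1/\gamma_n$ is the average of the numbers $1/\gamma(\lambda)$, weighted by the squared norms of the components of $Ax_n$.

Let $b_-$ and $b_+$ be the least and greatest values of $b$ on the spectrum, attained at $\lambda_-$ and $\lambda_+$. By concavity, $\lambda_-\in\{m,L\}$. Set

$$\gamma_*=\frac2{b_++b_-},\qquad \rho_*=\frac{b_+-b_-}{b_++b_-}.$$

For $\lambda\in[m,L]$, the ratio $b(\lambda)/b(m)$ is nonincreasing in $\eta$, and $b(\lambda)/b(L)$ is nondecreasing in $\eta$. At $\eta=1/(L+m)$ both equal $\lambda(L+m-\lambda)/(Lm)$. Hence $b_+/b_-\ge\nu$, with equality at that value of $\eta$.

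It thus suffices to prove $\rho(\eta,\tau)\ge\rho_*$, and we may assume $\rho_*>0$.

*Case 1: $\gamma(L)\le\gamma_*$.* Take $x_1$ with all components nonzero. Then $\gamma_n\le\gamma_*$, and each step multiplies the $\lambda_-$-component by at least $\rho_*$.

*Case 2: $\gamma(\lambda_+)\ge\gamma_*$.* Take $x_1$ with nonzero components exactly at $\lambda_+$ and $L$, which may coincide. Then $\gamma_n\ge\gamma_*$, and each step multiplies the $\lambda_+$-component by a number not exceeding $-\rho_*$.

*Case 3: $\gamma(\lambda_+)<\gamma_*<\gamma(L)$ and $\lambda_-=L$.* Combine eigenvectors for $\lambda_+$ and $L$ so that $\gamma_1=\gamma_*$. Their multipliers are $-\rho_*$ and $\rho_*$. The weights do not change, and $\|x_n\|=\rho_*^{\,n-1}\|x_1\|$.

*Case 4: $\gamma(\lambda_+)<\gamma_*<\gamma(L)$ and $\lambda_-=m$.* Since $\gamma(m)<\gamma_*$, we can combine eigenvectors for $m$ and $L$ so that $\gamma_1=\gamma_*$. If $\gamma_n\le\gamma_*$, then $|1-\gamma_nb(L)|\le1-\gamma_nb(m)$. The relative weight of $L$ does not increase, so $\gamma_{n+1}\le\gamma_n$. By induction, each step multiplies the $m$-component by at least $\rho_*$.

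This proves the lower bound. For the converse, take $1/(L+m)<\eta<1/L$ and $\mu=\eta L>1/2$. For every eigenvalue $\lambda\ne L$,

$$b(\lambda)-b(L)=\eta(L-\lambda)\big(\eta(L+\lambda)-1\big)>0.$$

Choose $\sigma>0$ with $\gamma(L)=\sigma/(1-\mu)<\gamma_*$. This is admissible, because $\sigma<(1-\mu)/b(L)=1/\mu<2$.

For $s\in[\gamma(m),\gamma(L)]$ and every eigenvalue $\lambda\neq L$, we have $|1-sb(\lambda)|<1-sb(L)$. By compactness, the ratio of the two sides is at most a constant smaller than $1$. Hence, whenever $Px_1\ne0$, the $L$-component dominates, $\gamma_n\to\gamma(L)$, and $\|x_n\|^{1/n}\to1-\gamma(L)b(L)$. Now let $\gamma(L)\uparrow\gamma_*$, and then let $\eta\downarrow1/(L+m)$. □

The best constant-step gradient method has rate $(L-m)/(L+m)$, so the scheme replaces the condition number $L/m$ by exactly $\nu$. For the spectrum $\{m,K,L\}$, we have $\nu\to K/m$ as $L\to\infty$. Thus no constant step size improves the order $K/m$ given by Theorem 2.5 with $a=m/4$. If instead $L/2$ is an eigenvalue, then $\nu\ge L/(4m)$. A second large eigenvalue can therefore reduce the gain to a constant factor.

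Next, we show that Theorem 2.5 fails for every $\sigma\in(1,2)$, and for almost every starting point.

**Theorem 2.8.** *Let $G=0$ and $A=\operatorname{diag}(L,m)$ with $L\ge2m>0$. Run Algorithm 2.1 with $\ell_n=\delta_n=0$ and $\eta_1=\mu/L$, where $\mu>L/(L+m)$ and $\sigma\mu>1$. Then, for almost every $e_1\in\mathbb R^2$,*

$$\lim_{n\to\infty}\|x_n\|^{1/n}=\frac{\mu(L-m)}{2L-\mu(L+m)}>\frac{L-m}{L+m}.$$

*Proof.* The iteration is (2.14). Put $q_1=1-\mu$, $q_2=1-\mu m/L$, $b_j=q_j(1-q_j)$, $\tau=\sigma q_1$ and

$$p_j=\frac{\tau b_j-q_1^2}{q_2^2-q_1^2},\qquad j=1,2.$$

The condition $\sigma\mu>1$ gives $p_1>0$. The condition $\mu>L/(L+m)$ gives $b_1<b_2$, so $p_1<p_2$. Since $\tau<1$ and $1-q_2<q_2$, we also have $p_2<1$.

Let $\phi_n\in\mathbb R/\pi\mathbb Z$ be the direction of $Ax_n$. Step $n$ multiplies the $j$th coordinate by

$$1-\gamma_nb_j=\frac{(q_2^2-q_1^2)(\sin^2\phi_n-p_j)}{q_1^2\cos^2\phi_n+q_2^2\sin^2\phi_n}. \tag{2.15}$$

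Therefore $\tan\phi_{n+1}=f(\tan\phi_n)$, where, with $z_0=\sqrt{p_1/(1-p_1)}$,

$$f(z)=z\,\frac{(1-p_2)z^2-p_2}{(1-p_1)z^2-p_1}=\frac{1-p_2}{1-p_1}\,z-\frac{p_2-p_1}{2(1-p_1)^2}\Big(\frac1{z-z_0}+\frac1{z+z_0}\Big).$$

The first expression gives $f(\mathrm i)=\mathrm i$. The second shows that $f$ has degree three and maps the upper half-plane into itself. Hence Lemma 1.2 applies.

We use the classical integrals

$$\frac1\pi\int_0^\pi\log|\sin^2\phi-p|\,d\phi=-\log4\qquad(0\le p\le1),$$

$$\frac1\pi\int_0^\pi\log(q_1^2\cos^2\phi+q_2^2\sin^2\phi)\,d\phi=2\log\frac{q_1+q_2}2.$$

They show that the logarithm of the modulus of (2.15) is integrable, with mean $\log\frac{q_2-q_1}{q_2+q_1}$ for both $j$. By Birkhoff's ergodic theorem, $\|x_n\|^{1/n}\to(q_2-q_1)/(q_2+q_1)$ for almost every $\phi_1$. This is the stated limit. It is strictly increasing in $\mu$ and equals $(L-m)/(L+m)$ at $\mu=L/(L+m)$. □

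**Remark 2.9.** The orbit in Case 3 of Theorem 2.7 is the analogue of Akaike's zigzag for steepest descent [2]. Chaos in relaxed gradient methods is discussed in [15]. In Theorem 2.8 the numbers $1/\gamma_n$ are asymptotically arcsine distributed, and the first integral is the equalization property used for random step sizes in [3].

## 3. EXAMPLES

We give two examples, both treated analytically. The first shows that the last term of (2.5) is necessary. The second realizes the gain of Theorem 2.3 in the learning model of [11].

### 3.1. A lower bound in an infinite dimensional space

We adapt the maximum function of Nemirovski and Yudin [13] to short proximal steps. Let $v_0,v_1,\dots$ be an orthonormal basis of $\mathbb H$. Given $L,M,D>0$ and an integer $N\ge1$, put

$$c_i=\frac D{2\sqrt{N+1}}\Big(1-\frac i{2(N+1)}\Big),\qquad 1\le i\le N+1,$$

$$F(e)=\frac L2\langle e,v_0\rangle^2,\qquad G(e)=M\max\Big\{0,\ \max_{1\le i\le N+1}\big(c_i-\langle e,v_i\rangle\big)\Big\},\qquad e_1=\frac D2v_0.$$

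Then $e_*=\sum_ic_iv_i$ is a minimizer, $\Phi_*=0$, and (A1)–(A3) hold with $K=0$ and $\alpha=1/2$.

**Theorem 3.1.** *For this problem, consider any method that computes $d_n$ by (1.2), with $\eta_n<D/(4M(N+1)^{3/2})$, and chooses $e_{n+1}$ in the span of $e_j,d_j,\nabla F(e_j),\nabla F(d_j)$, $j\le n$. Then*

$$\min_{n\le N}\Phi(d_n)-\Phi_*\ge\frac{MD}{4\sqrt{N+1}}.$$

*Proof.* Let $V_n=\operatorname{span}\{v_0,\dots,v_n\}$. Suppose that $n\le N$ and that all points computed before $d_n$ lie in $V_{n-1}$. This holds for $n=1$. By (1.2),

$$d_n\in V_{n-1}+\eta_nM\sum_i\pi_iv_i,\qquad \pi_i\ge0,\quad \sum_i\pi_i\le1,$$

where $\pi_i=0$ unless the $i$th term attains the maximum in $G(d_n)$. For $i>n$,

$$c_i-\langle d_n,v_i\rangle\le c_{n+1}<c_n-\eta_nM\le c_n-\langle d_n,v_n\rangle.$$

Hence $\pi_i=0$ for $i>n$, and $d_n,e_{n+1}\in V_n$. By induction, $\langle d_n,v_{N+1}\rangle=0$ for all $n\le N$, so $\Phi(d_n)\ge Mc_{N+1}$. □

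If $\eta_n\le C/L$ for a fixed $C$, the step size condition holds for all large $L$. This includes the runs of Theorem 2.3 with $\eta_1=2/L$ and $\delta_n=0$. With such steps, no choice of $\theta_n$, relaxation or inertia improves the order $M^2D^2/\varepsilon^2$ uniformly in $L$.

### 3.2. Data classification

Fix $p$ samples with label vector $\mathbb S\in\mathbb R^p$, and fix the input weights and biases of $k$ hidden nodes. Let $Z\in\mathbb R^{p\times k}$ be the matrix of inputs to these nodes. If all weights and biases are multiplied by $t>0$, the sigmoid hidden layer matrix $\mathbb L_t$ has entries $1/(1+\exp(-tZ_{ij}))$. We write the output weights as $e/t$ and consider the LASSO problem

$$\Phi_t(e)=\frac12\|X_te-\mathbb S\|^2+\lambda\|e\|_1,\qquad X_t=\mathbb L_t/t,\quad\lambda>0.$$

Let $\bar s$ be the mean label, $\mathbb S_0=\mathbb S-\bar s\mathbf 1_p$, $R=\|\mathbb S\|^2/(2\lambda)$ and $L=\|X_t\|^2$.

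**Theorem 3.2.** *Suppose that two entries of $Z^\top\mathbb S_0$ differ by more than $8\lambda$, and start all methods at $e_1=4R\mathbf 1_k/\sqrt k$. Then $L\sim pk/(4t^2)$ as $t\to0$, and the following statements hold.*

*(i) For each $\varepsilon>0$ and $\sigma\in(0,2)$ there is $N$, independent of $t$, such that Algorithm 2.1, with the parameters of Theorem 2.3 for $D=5R$, satisfies $\min_{n\le N}\Phi_t(d_n)\le\min\Phi_t+\varepsilon$ for all small $t$.*

*(ii) There are $\varepsilon_0,c_0>0$ such that, for all small $t$, methods (1.3) and (1.4) with $\eta_n\le2/L$ satisfy $\Phi_t(d_n)\ge\min\Phi_t+\varepsilon_0$ for all $n\le c_0L$. The same holds for FISTA with step size $1/L$ for all $n\le c_0\sqrt L$.*

*Proof.* The sigmoid is $\frac14$-Lipschitz, with value $\frac12$ and derivative $\frac14$ at $0$. Hence

$$X_t=\frac1{2t}\mathbf 1_p\mathbf 1_k^\top+W_t,\qquad \|W_t\|\le\frac{\|Z\|_F}4,\qquad W_t\to\frac Z4.$$

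By Weyl's inequality, $L\sim pk/(4t^2)$, and all other eigenvalues of $A=X_t^\top X_t$ are at most $K=\|Z\|_F^2/16$. Since $tX_t\to\frac12\mathbf 1_p\mathbf 1_k^\top$, the leading right and left singular directions tend to those of $\mathbf 1_k$ and $\mathbf 1_p$. In particular, $(I-P)e_1\to0$.

Every minimizer satisfies $\lambda\|e_*\|_1\le\Phi_t(0)$, so $\|e_*\|\le R$. Thus $\|x_1\|\le5R$ and $\|Px_1\|\ge3R-o(1)$. For small $t$, assumptions (A1)–(A3) hold with $M=\lambda\sqrt k$, $D=5R$ and $\alpha=1/2$. Theorem 2.3 gives (i).

For (ii), choose a difference $v$ of two coordinate vectors with $\langle Zv,\mathbb S_0\rangle>8\lambda$. For $\beta>0$,

$$\lim_{t\to0}\Phi_t\Big(\frac{2t\bar s}k\mathbf 1_k+\beta v\Big)=\frac12\Big\|\mathbb S_0-\frac\beta4Zv\Big\|^2+2\lambda\beta.$$

For small $\beta$, this is less than $\frac12\|\mathbb S_0\|^2$. Hence there is $\varepsilon_0>0$ such that, for small $t$,

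$$\min\Phi_t\le\tfrac12\|\mathbb S_0\|^2-2\varepsilon_0.$$

On the other hand, $X_tPe$ lies in the leading left singular direction, and $\|X_t(I-P)\|\le\sqrt K$. Uniformly in $e$, therefore,

$$\|X_te-\mathbb S\|\ge\|\mathbb S_0\|-o(1)-\sqrt K\|(I-P)e\|.$$

It follows that there is $r\in(0,1)$ such that, for small $t$,

$$\|(I-P)e\|\le r\quad\Longrightarrow\quad\Phi_t(e)\ge\min\Phi_t+\varepsilon_0. \tag{3.1}$$

If $\|(I-P)e_n\|\le1$ and $\eta_n\le2/L$, then (1.2) gives

$$\|(I-P)(d_n-e_n)\|\le\frac CL,\qquad C=2\big(K+\sqrt K\|\mathbb S\|+M\big).$$

In (1.3), $e_{n+1}-e_n=(I-\eta_nA)(d_n-e_n)$, and in (1.4), $e_{n+1}-e_n=\lambda_n(d_n-e_n)$. So in both methods each step changes $(I-P)e_n$ by at most $C/L$.

In FISTA, $e_{n+1}=d_n+\beta_n(d_n-d_{n-1})$ with $0\le\beta_n\le1$ and $d_0=e_1$. Hence $\|(I-P)(d_n-d_{n-1})\|\le Cn/L$, and both $(I-P)d_n$ and $(I-P)e_{n+1}$ lie within $2Cn^2/L$ of $(I-P)e_1$.

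Since $(I-P)e_1\to0$, induction shows that for small $c_0$ all these components have norm at most $r$ in the stated ranges of $n$. Now (3.1) gives (ii). □

## 4. CONCLUSION

Under (A1)–(A3), with $L$ large and $1-\mu$ of order $1/L$, the scheme of Kankam et al. has an iteration bound that does not depend on the dominant eigenvalue. The nonsmooth term of this bound is optimal for linear-span methods with proximal steps $O(1/L)$. On positive definite least squares problems, with constant step sizes and initial errors that have a dominant component, the best guaranteed rate is exactly $(\nu-1)/(\nu+1)$. We have not determined whether variable step sizes from (2.1) can improve that rate.

The experiments in [11] use $\mu=0.01$ and $\sigma=0.5$, so they lie outside the regime found here. With those values, the least squares runs covered by Proposition 2.6 have a rate no better than $1-0.51\,m/L$.

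## REFERENCES

[1] Aaronson, J. Ergodic theory for inner functions of the upper half plane. *Ann. Inst. H. Poincaré Sect. B* **14** (1978), 233–253.

[2] Akaike, H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* **11** (1959), 1–16.

[3] Altschuler, J. M.; Parrilo, P. A. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

[4] Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** (2009), 183–202.

[5] Becker, S.; Fadili, M. J. A quasi-Newton proximal splitting method. arXiv:1206.1156, 2012.

[6] Cai, X.; Gu, G.; He, B. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. *Comput. Optim. Appl.* **57** (2014), 339–363.

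[7] Combettes, P. L.; Wajs, V. R. Signal recovery by proximal forward-backward splitting. *Multiscale Model. Simul.* **4** (2005), 1168–1200.

[8] Goujaud, B.; Scieur, D.; Dieuleveut, A.; Taylor, A.; Pedregosa, F. Super-acceleration with cyclical step-sizes. arXiv:2106.09687, 2021.

[9] He, B. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **35** (1997), 69–76.

[10] Huang, G. B.; Zhu, Q. Y.; Siew, C. K. Extreme learning machine: theory and applications. *Neurocomputing* **70** (2006), 489–501.

[11] Kankam, K.; Kesornprom, S.; Tan, B.; Cholamjiak, W.; Sukson, P.; Cholamjiak, P. A novel forward-backward optimization scheme for dementia screening via extreme learning machines. *Carpathian J. Math.* **43** (2027), no. 1, 209–231.

[12] LeCun, Y.; Kanter, I.; Solla, S. A. Eigenvalues of covariance matrices: application to neural-network learning. *Phys. Rev. Lett.* **66** (1991), 2396–2399.

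[13] Nemirovski, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[14] Oymak, S. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Process. Lett.* **28** (2021), 1645–1649.

[15] Pronzato, L.; Wynn, H. P.; Zhigljavsky, A. A. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Math. Program.* **107** (2006), 409–438.

[16] Solodov, M. V.; Tseng, P. Modified projection-type methods for monotone variational inequalities. *SIAM J. Control Optim.* **34** (1996), 1814–1830.

[17] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[18] Yoon, T.; Choudhury, S.; Greenberg, E.; Loizou, N. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, 2026.
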